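\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\fopt}{f^{\mathrm{opt}}}
\newcommand{\viol}{\operatorname{viol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp Convergence Exponent of the Complex\\ Moment/Sum-of-Squares Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Josz and Molzahn proved that their hierarchy for complex polynomial optimization converges when one of the constraints is a sphere. We determine its worst-case convergence exponent in terms of the \L ojasiewicz exponent $\ell$ of the problem. The error at order $d$ is $O(d^{-1/\ell})$ if $1\le\ell\le2$. If $\ell>2$, it is $O(d^{-2/(\ell+2)})$ up to a power of $\log d$. For every rational $\ell\ge1$, an instance in ten variables attains the stated exponent. No constraint qualification is assumed.
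\end{abstract}

\noindent\textbf{Key words.} Lasserre hierarchy, Hermitian sums of squares, effective Positivstellensatz, \L ojasiewicz exponent, exchangeable sequences, regular projections.

\section{Introduction}

Polynomial optimization in complex variables is the natural setting for alternating-current networks, phase retrieval and quantum states. Josz and Molzahn~\cite{JM} adapted Lasserre's hierarchy~\cite{Las} to it by taking as multipliers only sums of squared moduli of holomorphic polynomials. This gives much smaller semidefinite programs. Their main theorem states that the bounds $\rho_d$ converge to the global minimum $\fopt$ when one constraint is a sphere, which a slack variable can always arrange on a bounded feasible set. The proof gives no speed of convergence.

That theorem rests on the Positivstellensatz of D'Angelo and Putinar~\cite{DP}, which extends results of Quillen~\cite{Qui} and of Catlin and D'Angelo~\cite{CD}; see also~\cite{PS}. For a bihomogeneous objective on the sphere with no other constraint, the rate $O(1/d)$ is due to To and Yeung~\cite{TY}; see also~\cite{DW,DZ,LJ}. Wang~\cite{Wang} obtains generic finite convergence on the sphere for a strengthened hierarchy. General constraints have been studied in real variables, where the multipliers are more plentiful~\cite{NS,BM,Blo,HS,ZG}. The closest work is that of Heijmans-Kuryatnikova, Vera and Zuluaga~\cite{HVZ}, whose \L ojasiewicz-type degree bounds also cover linear programming certificates like those used below. To our knowledge, the exponent of the constrained complex hierarchy had not been determined.

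Our results are the following.
\begin{enumerate}
\item The error $\fopt-\rho_d$ is $O(d^{-\gamma(\ell)})$, up to a power of $\log d$ when $\ell>2$, where
\[
\gamma(\ell):=\max\Big\{\frac1\ell,\ \frac2{\ell+2}\Big\}
\]
(Theorem~\ref{th:main}). The bound $O(d^{-1/\ell})$ is a routine sampling argument. Most of the work goes into beating it when $\ell>2$.
\item The exponent $\gamma(\ell)$ is attained for every rational $\ell\ge1$ (Theorem~\ref{th:lower}). In particular, no single power of $d$ bounds the error of all instances.
\item Every feasible point of the relaxation of order $d$ can be rounded to a point that loses $O(s/d)$ in the objective and violates the constraints by only $s^{-2}(\log s)^{O(1)}$, uniformly in the coefficients (Theorem~\ref{th:round}). Here $s$ can be chosen between $\sqrt d\log d$ and a constant multiple of $d$.
\end{enumerate}

Several tools are borrowed. Sampling a functional is the finite de Finetti method of Diaconis and Freedman~\cite{DF}, and building new coins from old ones is the viewpoint of Bernoulli factories~\cite{KO}. The sine multiplier in Lemma~\ref{lem:square} is a continuous version of Curtiss's multiplier for a quadratic~\cite{Cur}. The covering in Appendix~\ref{app} combines Mostowski's regular projections~\cite{Mos} with analytic parametrization in the style of Yomdin~\cite{Yom} and of Binyamini and Novikov~\cite{BN}.

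Section~\ref{sec:mot} relates the hierarchy to a linear program. Section~\ref{sec:rate} proves the upper bounds, Section~\ref{sec:lower} constructs the worst-case instances, and Section~\ref{sec:concl} concludes.

\section{Motivation}\label{sec:mot}

\subsection{The Complex Hierarchy}

Let $\R_d[\bar z,z]$ be the space of real-valued polynomials on $\C^n$ of degree at most $d$ in each of $z$ and $\bar z$. Let $\Sigma_d[z]$ be the cone of sums $\sum_j|p_j|^2$ with $p_j\in\C[z]$ of degree at most $d$. Given $f\in\R_k[\bar z,z]$ and $g_i\in\R_{k_i}[\bar z,z]$, consider the feasible problem
\begin{equation}\label{eq:pop}
\boxed{\ \fopt:=\inf_{z\in\C^n}f(z)\quad\text{s.t.}\quad g_i(z)\ge0,\quad i=1,\dots,m.\ }
\end{equation}
An equality counts as two opposite inequalities. Throughout we make the \emph{sphere assumption}: one constraint is $|z|^2=R^2$ with $R>0$. Set $g_0:=1$, $k_0:=0$ and $d^{\min}:=\max\{k,k_1,\dots,k_m\}$. For $d\ge d^{\min}$, the relaxation of order $d$ ranges over linear functionals $L$ on $\R_d[\bar z,z]$:
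\begin{equation}\label{eq:relax}
\boxed{\ \rho_d:=\inf_L L(f)\quad\text{s.t.}\quad L(1)=1,\quad L(\sigma g_i)\ge0\ \ \forall\sigma\in\Sigma_{d-k_i}[z],\quad i=0,\dots,m.\ }
\end{equation}
Josz and Molzahn~\cite{JM} show that $\rho_d\to\fopt$. They also show that $\rho_d$ is the supremum of the $\lambda$ such that $f-\lambda=\sum_i\sigma_ig_i$ with $\sigma_i\in\Sigma_{d-k_i}[z]$. Rates for $\rho_d$ are therefore degree bounds for the D'Angelo--Putinar certificate.

Let $\viol(z):=\max\{0,-g_1(z),\dots,-g_m(z)\}$. We call $\ell\ge1$ a \emph{\L ojasiewicz exponent} of~\eqref{eq:pop} if, for some $C$,
\begin{equation}\label{eq:loj}
\fopt-f(z)\le C\,\viol(z)^{1/\ell}\qquad\text{whenever }\viol(z)\le1 .
\end{equation}
One always exists, because $\{\viol\le1\}$ is compact~\cite[Section~2.6]{BCR}. Since $f$ is Lipschitz on that set, the exponent in the usual error bound for the distance to the feasible set is admissible. After enlarging $C$, inequality~\eqref{eq:loj} holds on any given bounded set.

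\subsection{A Linear Programming Model}

Let $S_s\subset\R[x_1,\dots,x_N]$ be the convex cone generated by the products of at most $s$ factors $1\pm x_j$. A linear functional $L$ on $\R[x]$ is \emph{$s$-feasible} for $g_1,\dots,g_m$ if
\[
L(1)=1,\qquad L(\pi g_i)\ge0\quad\text{for all }\pi\in S_s,\ i=0,\dots,m .
\]
Let $\|\varphi\|$ be the sum of the moduli of the coefficients of a polynomial or power series. This norm is submultiplicative. The identity $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$ gives
\begin{equation}\label{eq:unit}
\|\varphi\|\pm\varphi\in S_{\deg\varphi}\qquad(\varphi\in\R[x]),
\end{equation}
using only products with at most $\deg_{x_j}\varphi$ factors in each $x_j$.

Given $f,g_i\in\R[x]$, define their \emph{lift} as the instance of~\eqref{eq:pop} in $\C^{2N}$ obtained by substituting $x_j=|z_{2j-1}|^2-|z_{2j}|^2$ and adding the constraints $|z_{2j-1}|^2+|z_{2j}|^2=1$ and $|z|^2=N$.

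\begin{lemma}\label{lem:lp}
\emph{(i)} Let $R=1$ and $x=(\Re z,\Im z)$. Any linear extension to $\R[x]$ of a feasible point of~\eqref{eq:relax} is $(d-d^{\min})$-feasible.

\emph{(ii)} If $L$ is $d$-feasible for $g_1,\dots,g_m\in\R[x]$, then the lift satisfies $\rho_d\le L(f)$.
\end{lemma}

\begin{proof}
(i) For $|c|=1$,
\[
2+2\Re(cz_j)=|1+cz_j|^2+\sum_{l\ne j}|z_l|^2+(1-|z|^2).
\]
Hence $S_s\subset\Sigma_s[z]+(1-|z|^2)\R_{s-1}[\bar z,z]$. Since $\Sigma_{d-1}[z]$ spans $\R_{d-1}[\bar z,z]$, the functional vanishes on $(1-|z|^2)\R_{d-1}[\bar z,z]$. The claim follows.

(ii) Let $\Pi$ delete the monomials $\bar z^\alpha z^\beta$ with $\alpha\ne\beta$, and then replace $|z_{2j-1}|^2$ and $|z_{2j}|^2$ by $(1+x_j)/2$ and $(1-x_j)/2$. Then $\Pi(\Sigma_d[z])\subset S_d$, and $\Pi(\sigma g)=\Pi(\sigma)\Pi(g)$ whenever $g$ is a polynomial in the $|z_j|^2$. So $L\circ\Pi$ is feasible for~\eqref{eq:relax}.
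\end{proof}

\begin{example}
Minimize $-x$ subject to $y^2+x^{2p}=0$, so that $\fopt=0$ and $\ell=2p$. Let $L(\varphi):=\Re\varphi(d^{-1/p},\ii/d)$. At this complex solution of the constraint, a product of at most $d$ factors $1\pm x$, $1\pm y$ has argument in $[-1,1]$. Thus $L$ is $d$-feasible, and the lift has error at least $d^{-2/\ell}$. The relaxation mistakes a complex solution at distance $1/d$ for a real one. Section~\ref{sec:lower} shows that it can do worse.
\end{example}

\section{Convergence Rate of the Complex Hierarchy}\label{sec:rate}

\begin{theorem}\label{th:main}
Let~\eqref{eq:pop} satisfy the sphere assumption and have \L ojasiewicz exponent $\ell$. There is a constant $C$ such that, for all large $d$,
\[
\boxed{\ \fopt-\rho_d\le
\begin{cases}
C\,d^{-1/\ell}&\text{if }1\le\ell\le2,\\[2pt]
C\,d^{-2/(\ell+2)}(\log d)^C&\text{if }\ell>2.
\end{cases}\ }
\]
\end{theorem}

In other words, $f-\fopt+\varepsilon$ has a D'Angelo--Putinar certificate of order $O(\varepsilon^{-\min\{\ell,\,1+\ell/2\}})$, up to a power of $\log(1/\varepsilon)$ when $\ell>2$.

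By scaling, we assume that $R=1$ and that $\|f\|,\|g_i\|\le1$ as polynomials in $x\in\R^N$, $N=2n$. Let $\bar k\ge1$ bound their degrees in $x$. In this section and in the appendix, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $N,m,\bar k$, except where~\eqref{eq:loj} is invoked. ``Bounded'' means bounded by such a constant.

\subsection{Sampling a Feasible Functional}

Let $S_s^+:=(0,\infty)+S_s$. A real rational function $u$ is a \emph{coin of cost $s$} if there is a \emph{denominator} $Q\in S_s^+$ with $Q(1+u),\,Q(1-u)\in S_s$. Each $x_j$ is a coin of cost $1$ with $Q=1$. By~\eqref{eq:unit}, a polynomial of norm at most $1$ and degree at most $J$ in coins of costs $s_1,\dots,s_q$ is a coin of cost $J\sum_as_a$.

Let $L$ be $s$-feasible. Let $u_1,\dots,u_q$ be coins with costs $s_a$ and denominators $Q_a$, and let $M_a$ be positive integers with $2\sum_as_aM_a\le s$. Put $Q:=\prod_aQ_a^{2M_a}$, so that $L(Q)>0$. For an array of signs $\xi=(\xi_{a,i})_{i\le M_a}$, put $\pi_\xi:=\prod_{a,i}(1+\xi_{a,i}u_a)/2$. Then
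\[
\Pr(\xi,\xi'):=L(Q\pi_\xi\pi_{\xi'})/L(Q)
\]
is a probability law on pairs of arrays. For each $a$, it is invariant under permutations of the $2M_a$ signs with first index $a$.

Let $\zeta_a$ and $\zeta_a'$ be the means of row $a$ of $\xi$ and $\xi'$. Swapping each pair $\xi_{a,i},\xi'_{a,i}$ independently at random preserves the law. So, given the unordered pairs, the $\zeta'_a-\zeta_a$ are independent Rademacher sums of variance at most $4/M_a$. The standard subgaussian bounds give, for $J\ge2$,
\begin{equation}\label{eq:subg}
\E|\zeta'_a-\zeta_a|^J\le(4J/M_a)^{J/2},\qquad
\E\exp\Big(\sum_aM_a|\zeta'_a-\zeta_a|^2/16\Big)\le2^{q/2}.
\end{equation}

For $\xi$ of positive probability, define $L_\xi(\varphi):=L(Q\pi_\xi\varphi)/L(Q\pi_\xi)$ on the rational functions $\varphi$ for which $Q\pi_\xi\varphi$ is a polynomial. Two properties follow from the definitions.
\begin{itemize}
\item[(a)] $L_\xi(\pi g_i)\ge0$ for $0\le i\le m$ if $\pi$ is a product with at most $M_a$ factors $1\pm u_a$ for each $a$.
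\item[(b)] If $\varphi$ is a polynomial of degree at most $M_a$ in each $u_a$, then $L_\xi(\varphi(u))=\E[\hat\varphi\mid\xi]$. Here $\hat\varphi$ is obtained by replacing each $u_a^j$ with the average of the products of $j$ distinct entries of row $a$ of $\xi'$.
\end{itemize}
Note that $\hat\varphi$ depends only on $\zeta'$. If $\varphi$ has bounded degree and norm and all $M_a$ equal $M$, comparing sampling with and without replacement gives $\hat\varphi=\varphi(\zeta')+O(1/M)$.

\begin{proposition}\label{prop:easy}
For every \L ojasiewicz exponent $\ell$, we have $\fopt-\rho_d=O(d^{-1/\ell})$.
\end{proposition}

\begin{proof}
Let $L$ be feasible for~\eqref{eq:relax}. By Lemma~\ref{lem:lp}, we may sample $x_1,\dots,x_N$ with $M=\lfloor(d-d^{\min})/2N\rfloor$. Let $\bar x:=\E[\zeta'\mid\xi]$ and $\Delta:=\E[|\zeta'-\zeta|^2\mid\xi]+1/M$. Taylor expansion at $\bar x$ and (b) give $|L_\xi(\varphi)-\varphi(\bar x)|\le C\Delta$ for $\varphi=f,g_1,\dots,g_m$. So $\viol(\bar x)\le C\Delta$ by (a), and~\eqref{eq:loj} yields
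\[
\fopt\le L_\xi(f)+C\Delta+C\Delta^{1/\ell}.
\]
Take expectations, using $\E L_\xi(f)=L(f)$, $\E\Delta\le C/M$ and Jensen's inequality.
\end{proof}

We also need higher moments. The estimate on elementary symmetric polynomials in the next proof is of a known type~\cite{GY}.

\begin{lemma}\label{lem:conc}
Let $J\ge2$, $q\le2^J$, $M_a\ge J$ and $\omega_a\ge101\sqrt{J/M_a}$. For some $\xi$,
\[
|L_\xi((u-\zeta)^\alpha)|\le\omega^\alpha\qquad\text{for all }|\alpha|\le J .
\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_M\in[-2,2]$ have mean $\bar y$, and put $r:=|\bar y|+\sqrt{J/M}$. For $w\in\C$,
\[
\Big|\prod_i(1+wy_i)\Big|\le\exp(M|w||\bar y|+2M|w|^2).
\]
For $1\le j\le J\le M$, Cauchy's estimate on $|w|=j/(Mr)$ bounds the $j$th elementary symmetric polynomial by $e^{3j}(Mr/j)^j\le\binom Mj(e^3r)^j$. Let $Z:=\max_a|\zeta'_a-\zeta_a|\sqrt{M_a/J}$. Taking $y_i=\xi'_{a,i}-\zeta_a$ in (b) gives
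\[
|L_\xi((u-\zeta)^\alpha)|\le e^{3|\alpha|}\,\E[(Z+1)^{|\alpha|}\mid\xi]\prod_a(J/M_a)^{\alpha_a/2}.
\]
By~\eqref{eq:subg}, $\E Z^J\le q2^J\le4^J$. Choose $\xi$ with $\E[Z^J\mid\xi]\le4^J$, and note that $5e^3<101$.
\end{proof}

\subsection{Turning the Objective into a Constraint}

\begin{lemma}\label{lem:obj}
Let $L$ be $D$-feasible with $D$ large, and let $\sqrt D\log D\le s\le D/8N$. In the variables $x/2$, there is an $s$-feasible functional for $g_1,\dots,g_m$ and $L(f)+Cs/D-f$.
\end{lemma}

\begin{proof}
Sample $x_1,\dots,x_N$ with $M=\lfloor D/2N\rfloor\ge2s$. Let $r:=|\zeta'-\zeta|$ and $Y:=\E[e^{Mr^2/16}\mid\xi]$. We have $\E f(\zeta)=L(f)+O(1/M)$ and $\E Y\le C$. So some $\xi$ satisfies $f(\zeta)+Y/M\le L(f)+C/M$, whence
\[
f(\zeta)\le L(f)+C/M,\qquad Y\le CM .
\]
Fix this $\xi$; all expectations below are conditional on it. Let $\pi$ be a product of at most $s$ factors $1\pm x_j/2$. Then $L_\xi(\pi g_i)\ge0$ by (a), and it remains to bound $L_\xi(\pi f)$.

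The quantity $\hat\pi$ is the average of $\prod(1\pm\xi'_{j,i}/2)$ over the assignments of distinct entries to the factors. The entries left unused by an assignment have row means $\zeta'+O(s/M)$. Therefore
\begin{equation}\label{eq:pif}
\widehat{\pi f}=\hat\pi\cdot\big(f(\zeta')+O(s/M)\big).
\end{equation}
A given entry is used with probability at most $s/M$. Replacing it by a random unused entry of its row produces a uniform assignment that avoids it, and changes the product by a factor in $[1/3,3]$. Hence flipping one entry changes $\log\hat\pi$ by $O(s/M)$. That is, $\log\hat\pi$ is $C_1s$-Lipschitz in $\zeta'$ for a bounded $C_1\ge1$.

Let $r_0:=64C_1s/M$, so that $Mr_0^2\ge c\log^2D$. The bound on $Y$ gives $\Pr(r\le r_0)\ge1/2$, hence $\hat\pi\le2e^{C_1s(r+r_0)}\E\hat\pi$. For $r>r_0$ this exponent is at most $Mr^2/32$, so
\[
\E[\hat\pi\mathbf 1_{r>r_0}]\le2Ye^{-Mr_0^2/32}\,\E\hat\pi\le\E\hat\pi/M .
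\]
With~\eqref{eq:pif}, this yields $L_\xi(\pi f)\le(f(\zeta)+Cs/M)L_\xi(\pi)$.
\end{proof}

\subsection{Recovering a Nearly Feasible Point}

Sampling the coordinates of an $s$-feasible functional gives a point with violation $O(1/s)$. The next theorem nearly squares this accuracy.

\begin{theorem}\label{th:feas}
If $g_1,\dots,g_m$ admit an $s$-feasible functional with $s\ge2$, then some $x\in\R^N$ satisfies $g_i(x)\ge-C(\log s)^C/s^2$ for all $i$.
\end{theorem}

The gain comes from coins that resolve a length $h$ at cost $1/h$, whereas averaging samples would cost $1/h^2$.

\begin{lemma}\label{lem:square}
Let $v_1,\dots,v_q$ be coins of costs $s_1,\dots,s_q$, let $y=a_0+\sum_la_lv_l$, and let $w=y/h$ with $h>0$. Assume that $q$, $h$ and the $|a_l|$ are bounded. Then
\[
U:=\frac{w}{1+w^2}\qquad\text{and}\qquad W:=\frac{w^2}{1+w^2}
\]
are coins of cost at most $s':=C\sum_{l=1}^qs_l\big(|a_l|/h+\log(2+1/h)\big)$.
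\end{lemma}

\begin{proof}
We have $1\pm U=((w\pm\frac12)^2+\frac34)/(1+w^2)$, $1-W=1/(1+w^2)$ and $1+W=(1+2w^2)/(1+w^2)$. So it suffices to write $y^2+h^2$ as a quotient of two elements of $S^+_{s'}$.

Change the signs of the $v_l$ so that $a_l\ge0$ for $l\ge1$. Write $y=\sum_lp_l-b$ with $p_l:=a_l(1+v_l)$, and treat the $v_l$ as indeterminates. Let $T:=2\pi/h$ and $J_l:=\lceil C(a_l/h+\log(2+1/h))\rceil$. For $0\le\tau\le T$, set
\[
E_l:=\sum_{j\le J_l}\frac{(\tau p_l)^j}{j!},\qquad F(\tau):=e^{-b\tau}\prod_lE_l .
\]
Let $\succeq$ be the order defined by the closed cone generated by the products with at most $J_l+2$ factors $1\pm v_l$ for each $l$. Note that $E_l\succeq1$.

By the product rule, $F''-y^2F$ is a sum of boundedly many terms $e^{-b\tau}\varphi\prod_{l\notin I}E_l$ with $I\ne\emptyset$. Here $\varphi$ is a polynomial of degree at most $2$ and bounded norm, multiplied for each $l\in I$ by $(\tau p_l)^j/j!$ with $j\in\{J_l-1,J_l\}$. Each such factor has norm at most $(2ea_lT/j)^j\le2^{-j}$. For $C$ large, the norms of the $\varphi$ thus add up to at most $h^2/2$, and~\eqref{eq:unit} gives $(y^2+h^2/2)F\succeq F''$.

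Let $\sigma:=\int_0^T\sin(h\tau/2)F(\tau)\,d\tau$. Integrating by parts twice,
\[
(y^2+h^2/2)\,\sigma\succeq\frac h2\big(F(0)+F(T)\big)-\frac{h^2}4\sigma .
\]
Hence $\sigma$ and $(y^2+h^2)\sigma$ both dominate positive constants. Multiply them by $\prod_lQ_l^{J_l+2}$, where $Q_l$ is the denominator of $v_l$.
\end{proof}

We will attach such coins to thin curved boxes on which infeasibility has a simple certificate. Given a small $t>0$, let $\Lambda:=\lceil60\log(1/t)\rceil$. A \emph{chart} is a real polynomial map
\[
\Phi(u)=A\big(\chi_k(u_1,\dots,u_{k-1})+h_ku_k\big)_{1\le k\le N},
\]
where the matrices $A,A^{-1}$ are bounded, $ct\le h_k\le1$, and
\begin{equation}\label{eq:lip}
\chi_k=a_k+\sum_{l<k:\ h_l\ge h_k}h_l\,b_{k,l}.
\end{equation}
Here $a_k$ is a bounded constant. Each $b_{k,l}$ has bounded norm and degree at most $\Lambda$, and involves only variables $u_j$ with $j<k$ and $h_j\ge h_l$. Condition~\eqref{eq:lip} expresses that the walls of the box have bounded slope. The following is proved in Appendix~\ref{app}.

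\begin{proposition}\label{prop:cover}
Suppose that $\min_ig_i\le-\delta$ on $\R^N$, with $\delta>0$ sufficiently small. For $t=c\sqrt\delta$, there is a family of at most $C\Lambda^{2N}$ charts with these properties.
\begin{enumerate}
\item Every point of $[-1,1]^N$ is within $t^2$ of $\Phi(u^*)$ for some chart $\Phi$ and some real $u^*$ with $|u^*|_\infty\le1/(2\Lambda)$.
\item For each chart there are $\lambda_1,\dots,\lambda_m\in S_\Lambda$, in the variables $u$, such that $\|\lambda_i\|\le C/\delta$ and $\|1+\sum_i\lambda_i\cdot(g_i\circ\Phi)\|\le1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:feas}]
Suppose that $\min_ig_i\le-\delta$ on $\R^N$ with $\delta$ small, and take the charts of Proposition~\ref{prop:cover}. Write $a\lessapprox b$ for $a\le C\Lambda^Cb$, and let $o(1)$ refer to $t\to0$. It suffices to rule out an $s$-feasible functional $L$ for some $s\lessapprox1/t$.

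\emph{Step 1: the coins.} For each chart, let $X:=A^{-1}x$. We define rational functions $\hat u_1,\dots,\hat u_N$ of $x$ in turn. Put
\[
y_k:=X_k-\chi_k(\hat u_1,\dots,\hat u_{k-1}),\qquad w_{k,j}:=\frac{\Lambda y_k}{2^jh_k}\quad(0\le j\le j_k).
\]
As a polynomial in $x$ and the $\hat u_l$, $y_k$ has bounded norm. Let $j_k=O(\Lambda)$ be the first index with $\|w_{k,j_k}\|\le1/2$. Let $U_{k,j},W_{k,j}$ be the functions of Lemma~\ref{lem:square} for $w_{k,j}$, and set
\[
\hat u_k:=\frac1\Lambda U_{k,0}\sum_{0\le i<\Lambda}W_{k,0}^i .
\]
From $U=w(1-W)$ we get
\begin{equation}\label{eq:geom}
w_{k,j}=U_{k,j}\sum_{0\le i<\Lambda}W_{k,j}^i+w_{k,j}W_{k,j}^\Lambda,\qquad
y_k=h_k\hat u_k+e_k,\quad e_k:=y_kW_{k,0}^\Lambda .
\end{equation}
By induction on $k$, the functions $U_{k,j},W_{k,j},\hat u_k$ are coins of cost $\lessapprox1/h_k$. Indeed, each term $h_lb_{k,l}(\hat u)$ in~\eqref{eq:lip} is $Ch_l$ times a coin of cost $\lessapprox1/h_l\le1/h_k$, so Lemma~\ref{lem:square} applies.

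\emph{Step 2: sampling.} Let $\beta:=t\Lambda^{-N-10}$. Give the accuracy $\omega=\sqrt{\beta/h_k}$ to $U_{k,j},W_{k,j},\hat u_k$, and the accuracy $\omega=\sqrt\beta$ to $x_1,\dots,x_N$. All accuracies are $O(\Lambda^{-5})$.

Apply Lemma~\ref{lem:conc} with $J:=(2\bar k+2)\Lambda$ to the coordinates and the coins of all the charts at once. A coin at level $k$ needs $\lessapprox h_k/t$ samples and a coordinate needs $\lessapprox1/t$. There are $\lessapprox1$ coins, so some $s\lessapprox1/t$ suffices. Write $L'$ for the resulting functional and $\zeta(v)$ for the sample mean of a coin $v$.

For a polynomial $\varphi=\sum_\alpha\varphi_\alpha(v-\zeta)^\alpha$ in the coins, let $|\varphi|_*:=\sum_\alpha|\varphi_\alpha|\omega^\alpha$. This norm is submultiplicative. If $\deg\varphi\le J$ and $\bar\omega$ is the largest accuracy of a coin occurring in $\varphi$, then
\begin{gather}
|L'(\varphi)|\le|\varphi|_*\le(1+o(1))\|\varphi\|,\qquad
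|L'(\varphi)-\varphi(\zeta)|\le C\Lambda\bar\omega\|\varphi\|,\label{eq:first}\\
|L'(\varphi)-\varphi(L'(v))|\le C\Lambda^2\bar\omega^2\|\varphi\|.\label{eq:second}
\end{gather}
These follow by expanding each monomial at $\zeta$. For~\eqref{eq:second}, observe that $L'$ and evaluation at $L'(v)$ are both bounded by $|\cdot|_*$ and agree on affine functions. By~\eqref{eq:first}, a relation of bounded degree and norm among the coins holds at $\zeta$ up to $o(1)$.

\emph{Step 3: $L'$ is concentrated in a chart.} By (a), $L'(v)\in[-1,1]$ for every coin $v$. Choose a chart and a point $u^*$ as in Proposition~\ref{prop:cover} with $|L'(x)-\Phi(u^*)|\le t^2$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
|e_k|_*\le Ct^3,\qquad h_k|L'(\hat u_k)-u_k^*|\le C\Lambda^{k+1}\beta .
\end{equation}
The polynomial $b_{k,l}$ involves only variables with $h_j\ge h_l$, and it is $C\Lambda$-Lipschitz on the cube. By~\eqref{eq:second} and the induction hypothesis,
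\[
h_l\,|L'(b_{k,l}(\hat u))-b_{k,l}(u^*)|\le C\Lambda^2\beta+C\Lambda^{k+1}\beta .
\]
Therefore
\begin{equation}\label{eq:mean}
|L'(y_k)-h_ku_k^*|\le C\Lambda^{k+1}\beta,\qquad\text{and so}\qquad|L'(w_{k,0})|\le\tfrac12+o(1).
\end{equation}

Drop the index $k$ from $w,U,W$. We use the exact relations
\[
W_j=w_j^2(1-W_j),\qquad U_j^2=W_j(1-W_j),\qquad W_{j-1}(1+3W_j)=4W_j .
\]
The first gives $\zeta(W_{j_k})\le\frac12+o(1)$, so there is a least $j$ with $\zeta(W_j)\le0.9$. The second gives $\zeta(W_j)\ge-o(1)$. Hence $|W_j^\Lambda|_*\le0.95^\Lambda\le t^3$.

Suppose that $j>0$. Then $\zeta(W_{j-1})>0.9$, and the third relation gives $\zeta(W_j)\ge2/3$. Since $|w_j|_*\le C\Lambda/t$, equations~\eqref{eq:geom} and~\eqref{eq:first} yield
\[
|L'(w_j)|=\frac{|\zeta(U_j)|}{1-\zeta(W_j)}+o(1)=\sqrt{\frac{\zeta(W_j)}{1-\zeta(W_j)}}+o(1)\ge\sqrt2-o(1).
\]
This contradicts~\eqref{eq:mean}, because $w_j=w_0/2^j$. So $j=0$, which proves the first part of~\eqref{eq:ind}. The second part then follows from~\eqref{eq:geom} and~\eqref{eq:mean}.

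\emph{Step 4: the contradiction.} By~\eqref{eq:geom}, $x=\Phi(\hat u)+Ae$. After this substitution, $\sum_i\lambda_i(\hat u)g_i(x)$ is a polynomial of degree at most $J$ in the coins. It differs from $\sum_i\lambda_i(\hat u)g_i(\Phi(\hat u))$ by at most $Ct^3/\delta=o(1)$ in the norm $|\cdot|_*$. Proposition~\ref{prop:cover} and~\eqref{eq:first} now give
\[
L'\Big(\sum_i\lambda_i(\hat u)g_i\Big)\le-\tfrac12+o(1),
\]
whereas the left side is nonnegative by (a).
\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{theorem}\label{th:round}
Let $d$ be large and let $s$ be an integer with $\sqrt d\log d\le s\le d/(32n)$. For every feasible point $L$ of~\eqref{eq:relax}, there is $z\in\C^n$ with
\[
f(z)\le L(f)+Cs/d,\qquad \viol(z)\le C(\log s)^C/s^2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lp}(i) and then Lemma~\ref{lem:obj} with $D=d-d^{\min}$. Since $|L(f)|\le1$ by~\eqref{eq:unit}, the $m+1$ resulting constraints have bounded norm in the variables $x/2$. Normalize them and apply Theorem~\ref{th:feas}. In the last constraint, the violation $C(\log s)^C/s^2$ is $O(s/d)$.
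\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The case $\ell\le2$ is Proposition~\ref{prop:easy}. If $\ell>2$, then $s:=\lceil d^{\ell/(\ell+2)}\rceil$ is admissible in Theorem~\ref{th:round} for large $d$. By~\eqref{eq:loj}, every feasible $L$ satisfies
\[
\fopt-L(f)\le Cs/d+C(\log s)^Cs^{-2/\ell}\le Cd^{-2/(\ell+2)}(\log d)^C.\qedhere
\]
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

\begin{theorem}\label{th:lower}
For every rational $\ell\ge1$, there is an instance of~\eqref{eq:pop} in $\C^{10}$, with a sphere constraint and a quadratic objective, whose least \L ojasiewicz exponent is $\ell$ and which satisfies
\[
\fopt-\rho_d\ge c\,d^{-\gamma(\ell)}
\]
for some $c>0$ and all large $d$.
\end{theorem}

\begin{proof}
Write $\ell=1+p/q$ with even integers $p\ge0$ and $q>0$. Take the lift of
\begin{equation}\label{eq:hard}
\boxed{\ \inf\ -x\quad\text{s.t.}\quad u^q-x\ge0,\qquad y_iy_j+xu^p=0\quad(1\le i<j\le3).\ }
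\end{equation}
One of the three products $y_iy_j$ is nonnegative. So a violation $\delta\le1$ forces $xu^p\le\delta$ and $x\le u^q+\delta$, which imply $x\le2\delta^{1/\ell}$. Thus $\fopt=0$ and $\ell$ is a \L ojasiewicz exponent. The points $y=0$, $x=u^q$ show that it is the least one.

\emph{The functional.} Let $\eta>0$ be a small absolute constant and let $\varepsilon:=c\,d^{-\gamma(\ell)}$. Define
\[
P:=\max\{d\varepsilon^2,1\},\qquad D:=P/\varepsilon^2\ge d,\qquad u_0:=(\varepsilon/\eta^2)^{1/q},\qquad t^2:=\varepsilon u_0^p=\eta^{-2p/q}\varepsilon^\ell .
\]
By the definition of $\gamma(\ell)$, we can choose $c$ so that
\begin{equation}\label{eq:small}
800\,dP\,t^2\le\eta^2 .
\end{equation}
Take $d$ so large that $u_0<1$ and $\varepsilon\le1/4$.

Let $\mu$ be the following probability measure on the feasible set: $x=0$, $u=u_0$, and $y$ lies on a uniformly chosen coordinate axis, with density proportional to $e^{-dr^2}$ at position $r\in[-\frac12,\frac12]$.

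Let $G:=Z/(10\sqrt D)$ with $Z$ standard Gaussian, and let $\mathbf 1:=(1,1,1)$. Define
\[
\nu(\varphi):=\E\,\tfrac12\sum_\pm\varphi(x,u_0,\pm r\mathbf 1),\qquad x=\varepsilon+\ii G,\quad r^2=-xu_0^p .
\]
The symmetrized sum is a real polynomial in $x$, so $\nu$ is real. It annihilates all multiples of the equality constraints, and $\nu(1)=1$, $\nu(x)=\varepsilon$.

We show that $L:=(K\mu+\nu)/(K+1)$ is $d$-feasible for an absolute constant $K$. Lemma~\ref{lem:lp}(ii) then gives $\rho_d\le-\varepsilon/(K+1)$, as desired.

Put $X:=x/\varepsilon$. The factors $1\pm u$ act as positive constants, and $u_0^q-x=u_0^q(1-\eta^2X)$. So let $g\in\{1,\,1-\eta^2X\}$, and let $B(x)$ and $V(y)$ be products of at most $d$ factors $1\pm x$ and $1\pm y_j$ respectively. We must prove
\begin{equation}\label{eq:goal}
\nu(gBV)\ge-K\mu(V).
\end{equation}

\emph{The measure.} Write $V=\prod_j(1+y_j)^{\alpha_j}(1-y_j)^{\beta_j}$ and $a:=\max_j|\alpha_j-\beta_j|\le d$. Since $\log(1+r)\ge r-r^2$ for $|r|\le\frac12$,
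\begin{equation}\label{eq:mu}
\mu(V)\ge\frac13\sqrt{\frac d\pi}\int_{-1/2}^{1/2}e^{ar-2dr^2}dr\ge\frac1C\,e^{a^2/8d}.
\end{equation}

\emph{A contour shift.} Let $H(x):=\log B(x)+50D(x-\varepsilon)^2$. On $[-\frac12,\frac12]$ we have $|(\log B)'|\le2d$ and $H''\ge96D$. So $H$ has a critical point $x_*=\varepsilon X_*$ there, and comparison with $H(0)=50P$ gives
\begin{equation}\label{eq:H}
H(x_*)\le P(50-48X_*^2).
\end{equation}
Let $\psi(X):=\frac12\sum_\pm V(\pm r\mathbf 1)$ with $r^2=-t^2X$. This is a polynomial with $\psi(0)=1$. Moving the line of integration from $\Re x=\varepsilon$ to $\Re x=x_*$ gives
\[
\nu(gBV)=e^{H(x_*)}\,\E\big[\Theta\cdot(g\psi)(X_*+\ii G/\varepsilon)\big],\qquad
\Theta:=\frac{B(x_*+\ii G)}{B(x_*)}e^{-\ii G(\log B)'(x_*)}.
\]
Here $|G/\varepsilon|\le|Z|/10$. The variable $\Theta$ is a product of at most $d$ factors $(1+\ii\theta)e^{-\ii\theta}$ with $|\theta|\le2|G|$, each within $\theta^2/2$ of $1$. Hence $|\Theta-1|\le e^{Z^2/50}-1$. Also, $|1+r|\le\exp(\Re r+|r|^2/2)$ gives
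\begin{equation}\label{eq:psi}
|\psi(X)|\le\exp\big(3at|X|^{1/2}+dt^2|X|/2\big).
\end{equation}

\emph{Case 1: $a^2\le800dP$.} By~\eqref{eq:small} and~\eqref{eq:psi}, $|\psi(X)|\le e^{5+\eta^2|X|}$. Cauchy's estimate for $\psi'$ on circles of radius $\eta^{-2}$ then yields $|g\psi(X)-1|\le C\eta^2e^{|X|}$. If $|X_*|\le2$, the expectation above is within $\E e^{Z^2/50}-1+C\eta^2<1$ of $1$, so $\nu(gBV)>0$. If $|X_*|>2$, then~\eqref{eq:H} gives $|\nu(gBV)|\le Ce^{H(x_*)+|X_*|}\le C$.

\emph{Case 2: $a^2>800dP$.} We have $3at|X|^{1/2}\le a^2/16d+36dt^2|X|$, so $|g\psi(X)|\le e^{a^2/16d+|X|}$. By~\eqref{eq:H},
\[
|\nu(gBV)|\le Ce^{a^2/16d+50P}\le Ce^{a^2/8d}.
\]

In both cases~\eqref{eq:goal} follows from~\eqref{eq:mu}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the sphere assumption, the worst-case convergence exponent of the complex hierarchy is $\max\{1/\ell,\,2/(\ell+2)\}$ for every rational \L ojasiewicz exponent $\ell$. The upper and lower bounds agree up to a constant when $\ell\le2$, and up to a power of $\log d$ when $\ell>2$. We have not tracked how the constants depend on the dimension. One question remains open: can the logarithmic factor be removed?

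\appendix
\section{Covering by Charts}\label{app}

We prove Proposition~\ref{prop:cover}. We use semialgebraic choice and the uniform bounds of cylindrical decomposition~\cite[Chapter~2]{BCR}, together with two standard facts. A function $\varphi$ is \emph{algebraic of bounded degree} if $F(x,\varphi(x))=0$ for a nonzero polynomial $F$ of bounded degree.

\medskip\noindent\textbf{(F1)} Take $F$ squarefree. Let $P$ be the product of its leading coefficient, its discriminant and its lowest nonzero coefficient in the last variable. Then each branch of $\varphi$ continues along all paths in the complex set $\{P\ne0\}$, and is either identically zero or nowhere zero there.

\medskip\noindent\textbf{(F2)} If $\varphi$ is holomorphic, zero-free and algebraic of bounded degree on the unit polydisc, then $|\nabla\varphi|\le C|\varphi|$ on the polydisc of radius $1/2$. Thus $\varphi(u)=\varphi(u')(1+O(|u-u'|))$ there.

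To see (F2), restrict to a disc in a generic line. There $\varphi$ is either constant or takes each value at most $p$ times, with $p$ bounded. In the second case $(\varphi/\varphi(0))^{1/(p+1)}$ omits $0$ and some $(p+1)$th root of unity. Landau's theorem then bounds its derivative at the center.

\subsection{Pointwise Multipliers}

Fix $\tilde x\in(-2,2)^N$. For $C$ large, the functions $-g_i(x)+C|x-\tilde x|^2$ are convex on $[-3,3]^N$, and their maximum is at least $\delta$. By the minimax theorem, some convex combination $F$ of them is at least $\delta$ on that cube. As $F\ge0$ has bounded $C^2$ norm, $|\nabla F(\tilde x)|^2\le CF(\tilde x)$. Dividing the weights by $F(\tilde x)$ gives numbers $\lambda_i\ge0$ such that, at $\tilde x$,
\begin{equation}\label{eq:mult}
\sum_i\lambda_ig_i=-1,\qquad\sum_i\lambda_i\le\frac1\delta,\qquad|\Gamma_j|\le\frac C{\sqrt\delta},\quad\text{where }\Gamma_j:=\sum_i\lambda_i\partial_jg_i .
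\end{equation}
Choose the $\lambda_i$ semialgebraically in $\tilde x$, $\delta$ and the coefficients of the $g_i$. As functions of $\tilde x$, the $\lambda_i$ and $\Gamma_j$ are then algebraic of bounded degree, and continuous off a hypersurface of bounded degree.

By (F1), there is a nonzero squarefree real polynomial $P_N$ of bounded degree with the following property. At each point of $(-2,2)^N$ where $P_N\ne0$, these functions are analytic, and each germ either is zero or continues without zeros along all paths in $\{P_N\ne0\}\subset\C^N$.

\subsection{Regular Projections}

Let $M$ be a large constant. Consider integer vectors $\tau\in\{1,\dots,M\}^N$ and $v^k\in\{1,\dots,M\}^{k-1}$ for $1\le k\le N$.

We define polynomials $P_k$ on $\C^k$ by descending induction. Given $P_k$, the \emph{roots at level $k$} are the solutions $r=r(y)$ of
\[
P_k(y+rv^k,\,r)=0,\qquad y\in\C^{k-1}.
\]
Apply (F1) to these roots and to their partial derivatives. This gives a nonzero squarefree real polynomial $P_{k-1}$ such that, on $\{P_{k-1}\ne0\}$, the equation has nonzero leading coefficient and simple roots, and each $\partial_lr$ is locally either identically zero or nowhere zero. The degrees of the $P_k$ are bounded independently of $M$, and $P_k$ depends only on $v^{k+1},\dots,v^N$.

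For $x\in[-1,1]^N$, let $y^N:=\tilde x:=x+t\tau$. Define $X_k\in\R$ and $y^{k-1}\in\R^{k-1}$ by
\[
y^k=(y^{k-1}+X_kv^k,\,X_k).
\]
Then $y^k$ is an invertible linear function of $X_1,\dots,X_k$, and $\tilde x=AX$ with $A$ unipotent. Call $(\tau,v)$ \emph{good for $x$} if, for every $k$, we have $P_k(y^k)\ne0$ and all roots at level $k$ satisfy
\begin{equation}\label{eq:good}
|r(y^{k-1})-X_k|\ge ct,\qquad|\nabla r(y^{k-1})|\le C .
\end{equation}

We claim that every $x$ has a good pair. Draw $(\tau,v)$ uniformly. For fixed $v$, $P_k(y^k)$ is a nonzero polynomial in $\tau$, so it vanishes with probability $O(1/M)$.

Next, the difference $\Delta:=r-X_k$ solves $P_k(y^k+\Delta(v^k,1))=0$. Let $w$ be one coordinate of $\tau$ or of $v^k$, and fix all the others. The equation is then polynomial of bounded degree in $(w,\Delta)$. If it is identically zero, then $P_k(y^k)=0$, a case already counted. Otherwise, by (F1), all but boundedly many integers $w$ are centers of discs of radius $1/2$ on which every nonzero branch is holomorphic and zero-free. At those integers, (F2) gives $|\partial_w\Delta|\le C|\Delta|$.

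So for $M$ large there is a pair for which all $P_k(y^k)$ are nonzero and $|\partial_w\Delta|\le C|\Delta|$ for all levels, roots and coordinates $w$. From now on $M$ is fixed.

Implicit differentiation gives $\partial r/\partial v^k_l=r\,\partial_lr$ at fixed $y$. Since $\partial y^{k-1}_l/\partial v_l^k=-X_k$, it follows that $\partial\Delta/\partial v_l^k=\Delta\,\partial_lr$. Hence $|\nabla r|\le C$. Moving $\tilde x$ along the $k$th column of $A$ changes $X_k$ at unit speed and fixes $y^{k-1}$. Hence $|\nabla_\tau\Delta|\ge ct$, and so $|\Delta|\ge ct$. This proves the claim.

\subsection{Holomorphic Cells}

Fix one of the boundedly many pairs $(\tau,v)$, and work in the coordinates $X$. Let $\kappa>0$ be a small constant to be chosen later, and let $\kappa':=\kappa/(2\Lambda)$.

By induction on $k$, we construct a constant $\theta_k>0$ and a family of $O((\Lambda/\kappa')^k)$ maps $\Psi=(\Psi_1,\dots,\Psi_k)$ on the polydisc $|u|_\infty<\theta_k$ in $\C^k$ with these properties.
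\begin{enumerate}
\item $\Psi$ is holomorphic, bounded, real at real points and algebraic of bounded degree. Its image avoids $\{P_k=0\}$.
\item For $j\le k$, $\Psi_j=\chi_j(u_1,\dots,u_{j-1})+D_ju_j$ with $ct\le D_j\le1$. Moreover $|\partial_l\Psi|\le CD_l$, and $\chi_j$ does not depend on $u_l$ if $D_l<D_j$.
\item If $(\tau,v)$ is good for $x$, then $(X_1,\dots,X_k)=\Psi(u^*)$ for some $\Psi$ in the family and some real $u^*$ with $|u^*|_\infty\le\kappa'$.
\end{enumerate}
The constants here, including $\theta_k$, do not depend on $\kappa$. We take $t$ so small that $\kappa'$ is much smaller than every $\theta_k$.

Given $\Psi$ at level $k-1$, the roots at level $k$ become holomorphic functions of $u$ that are pairwise distinct at every point. If $r$ is a root, so is $r^\dagger(u):=\overline{r(\bar u)}$. Form candidate extensions
\[
\Psi_k:=\tfrac12(r+r^\dagger)(u^+)+a+Du_k,\qquad D_k:=D .
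\]
Here $r$ is a root or the zero function, $D\in[ct,1]$ is a power of two, and $a\in\kappa'D\mathbb Z$ with $|a|\le CD$. The vector $u^+$ is $(u_1,\dots,u_{k-1})$ with $u_l$ replaced by $0$ whenever $D_l<D$. There are $O(\Lambda/\kappa')$ candidates, all algebraic of bounded degree. Keep those with properties 1 and 2. We must check property 3.

Let $(\tau,v)$ be good for $x$, and let $\Psi,u^*$ be given at level $k-1$. By~\eqref{eq:good} and (F2), all roots have bounded gradient on the image of the polydisc of radius $\theta_{k-1}/2$. So $|\partial r/\partial u_l|\le CD_l$ there.

Suppose first that no root is within distance $1$ of $X_k$ at $u^*$. Take $r=0$ and $D=1$, and choose $a$ with $X_k=a+u_k^*$ and $|u_k^*|\le\kappa'$. On the polydisc of radius $\theta$, the roots and $\Psi_k$ vary by $O(\theta)$. They do not meet if $\theta$ is small.

Otherwise let $r$ be a root nearest to $X_k$ at $u^*$, and take $D$ with $D\le|r(u^*)-X_k|\le2D$. By~\eqref{eq:good}, $D\ge ct$. Replacing $u$ by $u^+$ changes $r$ and $r^\dagger$ by $O(D|u|_\infty)$. So some admissible $a$ gives $X_k=\Psi_k(u^*,u_k^*)$ with $|u_k^*|\le\kappa'$.

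The difference $r-r^\dagger$ is identically zero or zero-free, and has modulus at most $4D$ at $u^*$. By (F2), $\Psi_k-r$ therefore varies by $O(\theta D)$ on the polydisc of radius $\theta$. For any other root $r'$, (F2) shows that $r-r'$ varies by $O(\theta|r(u^*)-r'(u^*)|)$. Both $D$ and $|r(u^*)-r'(u^*)|$ are at most $2|X_k-r'(u^*)|$. So for every root $r'$, including $r$, the function $\Psi_k-r'$ has relative variation $O(\theta)$. It is zero-free for a small constant $\theta=\theta_k$.

In both cases the derivative bounds give property 2 and boundedness. This completes the induction.

\subsection{Passing to Polynomials}

Keep the maps $\Psi$ at level $N$ that serve some $x$ in property 3, and fix one such $x$ for each. The germs of $\lambda_i$ and $\Gamma_j$ at $x+t\tau=A\Psi(u^*)$ extend to the polydisc, and the identities in~\eqref{eq:mult} persist. By (F2), these functions have relative variation $O(\kappa)$ on $|u|_\infty\le2\kappa$.

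Replace $u$ by $\kappa u$ in all functions, and set $h_k:=\kappa D_k$ and $\Phi:=A\Psi-t\tau$. Cauchy's estimates give $\|\varphi\|\le2^N\sup_{|u|_\infty\le2}|\varphi|$. So for a small constant $\kappa$,
\[
\|\lambda_i-\lambda_i(0)\|\le\lambda_i(0)\le C/\delta .
\]
Expanding $g_i(A\Psi-t\tau)$ in $t\tau$ and using~\eqref{eq:mult},
\[
\Big\|1+\sum_i\lambda_i\cdot(g_i\circ\Phi)\Big\|\le C\big(t/\sqrt\delta+t^2/\delta\big)\le\tfrac14
\]
when $t=c\sqrt\delta$ with $c$ small.

Now truncate the Taylor series of the $\lambda_i$ and the $\chi_k$ at degree $\Lambda$. In norm, this changes them by at most $C(2/3)^\Lambda/\delta\le t^{10}$. So the bound $1/4$ becomes at most $1/2$, and the covering holds up to distance $t^2$, with $|u^*|_\infty\le\kappa'/\kappa=1/(2\Lambda)$. The truncated $\lambda_i$ lie in $S_\Lambda$ by~\eqref{eq:unit}.

To obtain~\eqref{eq:lip}, absorb $-tA^{-1}\tau$ into the constant terms. Assign each nonconstant monomial of $\chi_k$ to a variable $u_l$ occurring in it for which $h_l$ is smallest. The monomials assigned to $u_l$ have total norm at most $\|\partial_l\chi_k\|\le Ch_l$, and we call their sum $h_lb_{k,l}$. The number of charts is $O((\Lambda/\kappa')^N)=O(\Lambda^{2N})$. \qed

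\begin{thebibliography}{99}\small
\bibitem{BM} L.~Baldi and B.~Mourrain, \emph{On the effective Putinar's Positivstellensatz and moment approximation}, Math. Program., 200 (2023), pp.~71--103.
\bibitem{BN} G.~Binyamini and D.~Novikov, \emph{Complex cellular structures}, Ann. of Math., 190 (2019).
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{CD} D.~W.~Catlin and J.~P.~D'Angelo, \emph{A stabilization theorem for Hermitian forms and applications to holomorphic mappings}, Math. Res. Lett., 3 (1996), pp.~149--166.
\bibitem{Cur} D.~R.~Curtiss, \emph{Recent extensions of Descartes' rule of signs}, Ann. of Math., 19 (1918).
\bibitem{DP} J.~P.~D'Angelo and M.~Putinar, \emph{Polynomial optimization on odd-dimensional spheres}, in Emerging Applications of Algebraic Geometry, Springer, 2008.
\bibitem{DF} P.~Diaconis and D.~Freedman, \emph{Finite exchangeable sequences}, Ann. Probab., 8 (1980), pp.~745--764.
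\bibitem{DW} A.~C.~Doherty and S.~Wehner, \emph{Convergence of SDP hierarchies for polynomial optimization on the hypersphere}, arXiv:1210.5048.
\bibitem{DZ} A.~Drouot and M.~Zworski, \emph{A quantitative version of the Catlin--D'Angelo--Quillen theorem}, Anal. Math. Phys., 3 (2013).
\bibitem{GY} P.~Gopalan and A.~Yehudayoff, \emph{Concentration for limited independence via inequalities for the elementary symmetric polynomials}, Theory Comput., 16 (2020).
\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C.~Vera, and L.~F.~Zuluaga, \emph{Degree bounds for Positivstellens\"atze of general semialgebraic sets}, arXiv:2605.15821.
\bibitem{HS} D.~Henrion and M.~Safey El Din, \emph{Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization}, arXiv:2609.20544.
\bibitem{JM} C.~Josz and D.~K.~Molzahn, \emph{Moment/sum-of-squares hierarchy for complex polynomial optimization}, arXiv:1508.02068; see also \emph{Lasserre hierarchy for large scale polynomial optimization in real and complex variables}, SIAM J. Optim., 28 (2018).
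\bibitem{KO} M.~S.~Keane and G.~L.~O'Brien, \emph{A Bernoulli factory}, ACM Trans. Model. Comput. Simul., 4 (1994).
\bibitem{Las} J.~B.~Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim., 11 (2001), pp.~796--817.
\bibitem{LJ} B.~Lovitz and N.~Johnston, \emph{A hierarchy of eigencomputations for polynomial optimization on the sphere}, arXiv:2310.17827.
\bibitem{Mos} T.~Mostowski, \emph{Lipschitz equisingularity}, Dissertationes Math., 243 (1985).
\bibitem{NS} J.~Nie and M.~Schweighofer, \emph{On the complexity of Putinar's Positivstellensatz}, J. Complexity, 23 (2007), pp.~135--150.
\bibitem{PS} M.~Putinar and C.~Scheiderer, \emph{Quillen property of real algebraic varieties}, arXiv:1304.0947.
\bibitem{Qui} D.~G.~Quillen, \emph{On the representation of Hermitian forms as sums of squares}, Invent. Math., 5 (1968), pp.~237--242.
\bibitem{Blo} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas, and J.~Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.
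\bibitem{TY} W.-K.~To and S.-K.~Yeung, \emph{Effective isometric embeddings for certain Hermitian holomorphic line bundles}, J. London Math. Soc., 73 (2006).
\bibitem{Wang} J.~Wang, \emph{Strengthened complex moment hierarchies and finite convergence over spheres}, arXiv:2404.07125.
\bibitem{Yom} Y.~Yomdin, \emph{Analytic reparametrization of semi-algebraic sets}, J. Complexity, 24 (2008).
\bibitem{ZG} Y.~Zhao and T.~Gan, \emph{Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares}, arXiv:2610.26976.
\end{thebibliography}

\end{document}
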